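\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amssymb,amsthm,mathtools,bm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\bL}{\bm{L}}
\newcommand{\bS}{\bm{S}}
\newcommand{\bY}{\bm{Y}}
\newcommand{\bE}{\bm{E}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bom}{\bm{\omega}}
\newcommand{\tY}{\widetilde{\bm{Y}}}
\newcommand{\ty}{\widetilde{\bm{y}}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sS}{\mathsf{s}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\begin{document}

\title{Extensive-Rank Matrix Denoising Beyond State Evolution Under Lattice-Valued Noise}
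\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a rotationally invariant $m\times n$ matrix of exact rank $r$, with $r$, $m$, and $n$ proportional, corrupted by additive noise. He et al. recently determined when the state evolution (SE) of orthogonal approximate message passing (OAMP) predicts exact recovery. We show that this region can be exceeded by an arbitrarily large factor in the rank. For any integer-valued noise of finite variance, at any power, a polynomial-time decoder that reads $O(n)$ bits per entry finds the noise exactly, with high probability, whenever $r/m+r/n$ stays bounded below one. This threshold is sharp for the decoder at high precision. The guarantee extends to all finite algebraic alphabets and to almost all finite real alphabets. We also exceed the SE threshold without high precision. For a strong Gaussian-product signal in finely spaced discrete Gaussian noise, a second decoder gains a factor approaching $1+n/m$ in the rank and tolerates dense perturbations of small constant variance. It takes time $2^{O(n)}$, although the signal has order $n^2$ degrees of freedom.
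\end{abstract}

\section{Introduction}

\IEEEPARstart{M}{atrix} denoising asks for a structured matrix $\bL$ given $\bY=\bL+\bS$. When the rank of $\bL$ is proportional to its dimensions, its law is rotationally invariant (RI), and $\bS$ is Gaussian, shrinking the singular values of $\bY$ is asymptotically optimal \cite{bun,troiani}. For i.i.d.\ non-Gaussian noise, He et al.\ \cite{he} alternate this shrinkage with an entrywise posterior mean in an orthogonal approximate message passing (OAMP) iteration. They conjecture a state evolution (SE) for its error and find when the SE tends to zero. Yun and Dudeja \cite{yun} have since confirmed the predictions for the first three denoising steps in a symmetric model.

The recovery condition in \cite{he} is more demanding than dimension counting. Discrete noise has dimension zero, yet the SE can stall even at small rank. One might take this for a computational barrier. In the rank-one spiked Wigner model, for example, polynomials of degree $o(n)$ do not improve on message passing under a stability condition \cite{fu}. This suggests that a noise-stable improvement needs time nearly exponential in the number of unknowns. Here we ask how far the SE threshold of \cite{he} can be exceeded, and at what cost.

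Lattice reduction is known to close computational gaps in noiseless regression, periodic-neuron learning, and clustering \cite{gkz,szb,zswb}. Those methods find an exact integer relation among known real numbers. In our problem both singular subspaces are unknown, and the entries of $\bY$ need not satisfy any such relation of degree $r$ or less (Remark~\ref{rem:relation}). We look instead for an unusually dense sublattice, an idea from cryptanalysis \cite{ns,kf,nw}. The closest mathematical work is that of Aka et al.\ \cite{abrs} on Diophantine exponents in fixed dimension. Our rank condition is their inequality for a \emph{constraining pencil}, applied to the graph of $\bS$. We show that in growing dimension \emph{all} short vectors come from this graph, with a gap wide enough for an efficient algorithm. Removing integer noise also amounts to undoing a modulo operation. Integer forcing does this when the signal covariance is known \cite{oe}, and \cite{ro} estimates an unknown rank-one covariance spike from modulo samples.

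\emph{Contributions.}
Let $m/n\to\beta\le1$ and $r/m\to\gamma$. For RI signals of exact rank $r$ and lattice-valued noise, we prove exact recovery in polynomial time, from $O(n)$ bits per entry, whenever $\gamma<1/(1+\beta)$. The condition involves neither the noise distribution nor its power. By contrast, for Gaussian-product signals at any fixed $\gamma>0$ and any fixed power ratio, some lattice-valued noise makes the SE stall. We extend the guarantee to algebraic and to generic finite alphabets, and show that our decoder fails above this rank at high precision. We then give an example, with discrete Gaussian noise and a strong signal, in which the SE threshold is exceeded \emph{stably} in time $\exp(O(\sqrt{mn}))$.

Our comparisons are with the SE recursion. Reading it as the error of OAMP requires the conjecture in \cite{he}, which none of our proofs uses. The proofs are in the appendices.

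\section{Model and Assumptions}\label{sec:model}

Let $\bY=\bL+\bS\in\R^{m\times n}$. The signal $\bL$ has rank exactly $r$, with $1\le r<m\le n$, and its law is unchanged by left and right orthogonal multiplication. Its column space $\cU$ and row space $\cV$ are therefore uniformly distributed. The decoder receives
\begin{equation}
\tY=\bL+\bS+\bE,
\end{equation}
where $\bE$ collects rounding errors and any further perturbation.

In asymptotic statements, $m/n\to\beta\in(0,1]$, $r/m\to\gamma\in(0,1)$, and $\|\bL\|_{\op}=O(\sqrt n)$ with high probability (w.h.p.), that is, with probability tending to one. The entries of $\bS$ are then i.i.d., independent of $\bL$, with a fixed law $P_{\sS}$ of mean zero and variance $p_{\sS}\in(0,\infty)$.

Our examples use the \emph{Gaussian-product} signal of \cite{he}, which is $\sqrt{p_{\sL}/r}$ times the product of independent standard Gaussian matrices of sizes $m\times r$ and $r\times n$. The power ratio is $\zeta:=p_{\sS}/p_{\sL}$. We also use the \emph{discrete Gaussian} law $P_\delta$ on $\delta\Z$ and an associated scale:
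\begin{equation}
P_\delta(\{\delta k\})\propto e^{-\delta^2k^2/2},\qquad
x_\delta:=\frac{\delta^2\log(1/\delta)}{2\pi^2}.
\end{equation}

\section{Decoding Algorithms}\label{sec:alg}

\subsection{Lattice Decoder}

Let $\lambda_i(\Lambda)$ be the $i$th successive minimum of a rank-$k$ lattice $\Lambda$. Call a basis $\bm b_1,\ldots,\bm b_k$ \emph{$\alpha$-reduced} if $\|\bm b_i\|\le\alpha\lambda_i(\Lambda)$ for all $i$. For rational lattices, the LLL algorithm achieves $\alpha=2^{k/2}$ in polynomial time \cite[(1.12)]{lll}. A Korkin--Zolotarev basis achieves $\alpha=\sqrt k$ \cite{lls} and can be found in time $2^{O(k)}$ times a polynomial in the input length \cite{mv}.

Suppose that $\bS$ has integer entries. Given a precision parameter $Q\ge1$, define
\begin{equation}
\Lambda:=\bigl\{\bigl(\bm c,\,Q(\tY\bm c-\bm z)\bigr):\bm c\in\Z^n,\ \bm z\in\Z^m\bigr\}.
\end{equation}
The decoder computes an $\alpha$-reduced basis of $\Lambda$ and keeps the coefficients $(\bm c_i,\bm z_i)$ of its first $n$ vectors. It returns
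\begin{equation}\label{eq:output}
\hat\bS:=[\bm z_1,\ldots,\bm z_n]\,[\bm c_1,\ldots,\bm c_n]^{-1},
\end{equation}
or reports failure if the inverse does not exist.

Call a vector of $\Lambda$ \emph{planted} if $\bm z=\bS\bm c$. For $\bE=\bm0$, a planted vector is $(\bm c,Q\bL\bm c)$. Only $r$ of its $n$ directions are stretched by $Q$, so there are planted vectors of length about $Q^{r/n}$. Any other short vector produces a nonzero integer point $\bm z-\bS\bm c$ very near $\cU$, which forces a length of about $Q^{1-r/m}$. The two scales separate when
\begin{equation}
\kappa:=1-\frac rm-\frac rn>0,\quad\text{i.e.,}\quad r<\frac{mn}{m+n}.
\end{equation}

\subsection{Row--Column Decoder}

The second decoder is for noise in $\delta\Z$ and takes an accuracy parameter $\sigma>0$. It decodes whole columns and whole rows in turn, as for a product code \cite{elias}. Proximity to the lattice is measured by a cosine score, in the spirit of \cite{ar}:
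\[
\Psi(\bm v):=\sum_i(1-\cos\Omega v_i),\qquad \Omega:=2\pi/\delta.
\]
Let $\bm U_0,\bm V_0$ contain the $r$ leading left and right singular vectors of $\tY$, and complete them to orthogonal matrices $[\bm U_0,\bm U_1]$ and $[\bm V_0,\bm V_1]$. The subspaces $\col(\bm U_0+\bm U_1\bm G)$ and $\col(\bm V_0+\bm V_1\bm G)$ with $\|\bm G\|_{\op}\le\delta^3$ are called \emph{admissible}. A \emph{column pass} starts from an admissible $\cU'\subset\R^m$, with orthogonal projector $\bPi'$, and has three steps.
\begin{enumerate}
\item \emph{Search.} For each column $\ty_j$, let $\mathcal B_j$ be the ball in $\cU'$ with center $\bPi'\ty_j$ and radius $3\sqrt r$. Let $\bm x_j$ minimize $\Psi(\ty_j-\bm x)$ over the points of $\mathcal B_j$ on a cubic grid of spacing $\sigma$ through the center.
\item \emph{Refine.} Round $\ty_j-\bm x_j$ to a nearest point $\hat{\bm s}_j\in\delta\Z^m$. Replace $\bm x_j$ by the point of $\mathcal B_j$ nearest to $\ty_j-\hat{\bm s}_j$.
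\item \emph{Refit.} With $\bm X=[\bm x_1,\ldots,\bm x_n]$, minimize the convex function $\|\bm X(\bm V_1-\bm V_0\bm G^\top)\|_{\sF}$ over $\|\bm G\|_{\op}\le\delta^3$, to additive accuracy one. Return $\cV':=\col(\bm V_0+\bm V_1\bm G)$.
\end{enumerate}
A \emph{row pass} applies the same steps to $\tY^\top$ and $\cV'$. The decoder first makes a column pass from $\col(\bm U_0)$ with Step~2 omitted. It then makes $\lceil\log_2(1/\sigma)\rceil+1$ alternating passes and outputs the last $\bm X$, transposed if necessary, as $\hat\bL$.

Each grid has at most $(C/\sigma)^r$ points for an absolute constant $C$. For fixed $\sigma$ the running time is thus $2^{O(n)}$. For this decoder we count real arithmetic operations and assign polynomial cost to rounding, cosines, and the SVD.

\section{Recovery Conditions}\label{sec:main}

\subsection{Exact Recovery}

\begin{theorem}[Integer noise]\label{thm:int}
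Suppose that $\kappa>0$ and that $M,Q\ge1$ satisfy
\begin{equation}\label{eq:cond}
(QM)^{\kappa}\ge3000\,\alpha nM.
\end{equation}
With probability at least $1-2^{-m}-2^{-n}-\Prob(\|\bL\|_{\op}>M)$ over $\bL$, the lattice decoder returns $\bS$, simultaneously for all $\bS\in\Z^{m\times n}$ and all $\bE$ with $\|\bE\|_{\op}\le1/Q$.
\end{theorem}

The noise may thus be dense and may depend on $\bL$. No lower bound on the nonzero singular values is needed.

\begin{corollary}[Recovery at every power]\label{cor:poly}
Let $\gamma<1/(1+\beta)$, and let $P_{\sS}$ be supported on a known progression $a+\delta\Z$. Then $\bS$ can be recovered exactly, w.h.p.,
\begin{enumerate}
\item in polynomial time, from $O(n)$ bits of each entry of $\bY$;
\item in time $2^{O(n)}$, from $O(\log n)$ bits of each entry, even after a perturbation with $\|\bE\|_{\op}\le n^{-C}$, where $C=C(\beta,\gamma)$.
\end{enumerate}
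\end{corollary}

The same rank is reachable for incommensurate noise values.

\begin{theorem}[Finite alphabets]\label{thm:alph}
Let $\gamma<1/(1+\beta)$. The following holds for every $\bm\theta\in\R^K$ with algebraic coordinates and for Lebesgue-almost every $\bm\theta\in\R^K$. If $P_{\sS}$ is supported on $\{\theta_1,\ldots,\theta_K\}$, then a polynomial-time algorithm recovers $\bS$ exactly, w.h.p., from $O(n)$ bits of each entry of $\bY$ and $\bm\theta$.
\end{theorem}

The next result shows that more precision does not carry the lattice decoder past this rank. It makes no claim about other algorithms.

\begin{proposition}[Sharpness for the lattice decoder]\label{prop:sharp}
Let $\kappa<0$ and $\mu>0$, and suppose that
\begin{equation}\label{eq:fail}
(Q\mu/2)^{r/n}\ge18\alpha\sqrt{m+n}\;Q^{m/(m+n)},
\end{equation}
which holds for all large $Q$. With probability at least $1-2^{-n}-\Prob(\sigma_r(\bL)<\mu)$, the decoder fails to return $\bS$ for every $\bS\in\Z^{m\times n}$ and every $\bE$ with $\|\bE\|_{\op}\le1/Q$.
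\end{proposition}

\begin{remark}\label{rem:relation}
For a Gaussian-product signal and integer noise, the monomials of degree at most $r$ in the entries of $\bY$ are almost surely linearly independent over $\mathbb Q$. Indeed, if $p\ne0$ has degree at most $r$, then $p(\bS+\cdot)$ has a monomial involving at most $r$ rows. It is therefore nonzero at some matrix supported on those rows, which has rank at most $r$. So $p(\bY)\ne0$ almost surely, and there are countably many rational pairs $(p,\bS)$.
\end{remark}

\subsection{Stable Recovery}

The preceding guarantees require $\bE$ to vanish as $n\to\infty$. The next one allows, for example, i.i.d.\ Gaussian entries of fixed standard deviation $\sigma/3$.

\begin{theorem}[Stable recovery in time $2^{O(n)}$]\label{thm:stable}
Fix $\beta\in(0,1]$ and $0<t<1/\beta$. There is $C=C(\beta,t)$ such that the following holds for all sufficiently small $\delta$ and all $\zeta\le\zeta_0(\beta,t,\delta)$, where $\zeta_0>0$. Let $\bL$ be a Gaussian-product signal with $\gamma=tx_\delta$, let $P_{\sS}=P_\delta$, and fix $\sigma\in(0,\delta^3]$. Then w.h.p., simultaneously for all $\bE$ with $\|\bE\|_{\op}\le\sigma\sqrt n$, the row--column decoder achieves
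\[
\frac1{mn}\|\hat\bL-\bL\|_{\sF}^2\le C\sigma^2.
\]
\end{theorem}

\subsection{Comparison with State Evolution}

Let $a_{\sS}(\tau)$ be the MMSE of $P_{\sS}$ in Gaussian noise of variance $\tau$, divided by $\tau$. For discrete $P_{\sS}$, put $\Delta_{\sS}:=\sup_{\tau>0}a_{\sS}(\tau)$. A Gaussian-product signal has spectral MMSE dimension $d_{\sL}=\gamma(1+\beta-\beta\gamma)$. In this setting, \cite[Thm.~1 and Lemmas~1--2]{he} give the following. If
\begin{equation}\label{eq:stall}
d_{\sL}+\Delta_{\sS}>1,
\end{equation}
then there is $\zeta_{\mathsf c}>0$ such that the SE converges to a nonzero fixed point, or \emph{stalls}, exactly when $\zeta\le\zeta_{\mathsf c}$. Moreover,
\begin{equation}\label{eq:zc}
\zeta_{\mathsf c}\ge\bar a_{\sL}^{-1}\bigl(1-a_{\sS}(\tau)\bigr)\quad\text{for all }\tau>0,
\end{equation}
where the function $\bar a_{\sL}^{-1}$ depends only on $(\beta,\gamma)$ and tends to infinity at $0^+$.

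\begin{lemma}[Scalar MSE ratios]\label{lem:ratio}
The uniform law on $\{\pm1\}$ has $\Delta_{\sS}>4/9$. The law $P_\delta$ has $1-\Delta_{\sS}\le(1+o(1))x_\delta$ as $\delta\downarrow0$.
\end{lemma}

\begin{corollary}[Recovery where the SE stalls]\label{cor:sep}
For a Gaussian-product signal, the SE stalls in each of the following cases.
\begin{enumerate}
\item \emph{Binary noise:} $P_{\sS}$ is uniform on $\{\pm1\}$, $\beta=1$, $1/3\le\gamma<1/2$, and $\zeta$ is small enough.
\item \emph{Unbounded gap:} $\beta$, $\zeta$, and $0<\gamma<1/(1+\beta)$ are arbitrary, and $P_{\sS}=P_\delta$ with $\delta$ small enough.
\item \emph{Stable gap:} $P_{\sS}=P_\delta$ and $\gamma=tx_\delta$ with $1/(1+\beta)<t<1/\beta$, where first $\delta$ and then $\zeta$ are taken small enough.
\end{enumerate}
Corollary~\ref{cor:poly} applies in the first two cases, and Theorem~\ref{thm:stable} applies in the third.
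\end{corollary}

\begin{remark}
For square matrices and strong signals, with noise $P_\delta$ and $\delta\downarrow0$, the SE stalls beyond $\gamma\approx x_\delta/2$. The stable decoder reaches $\gamma\approx x_\delta$, and the lattice decoder reaches every $\gamma<1/2$. For very sparse noise, on the other hand, the SE can succeed at ranks that the lattice decoder does not reach.
\end{remark}

\section{Conclusion}

For signals of exact rank and lattice-valued noise, high-precision data permit polynomial-time recovery at every power whenever $\gamma<1/(1+\beta)$. This covers part of the power-dependent regime of \cite{he}, so the SE threshold is not the limit of efficient recovery in that model. Our second example shows that it is not the limit of stable recovery in time $\exp(O(\sqrt{mn}))$ either. Neither result covers a noise law with a macroscopic continuous part, such as the Bernoulli--Gaussian law. We also leave open whether a polynomial-time algorithm can remove arbitrary integer noise above $\gamma=1/(1+\beta)$.

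\appendices

\section{Analysis of the Lattice Decoder}\label{app:lattice}

This appendix proves Theorem~\ref{thm:int}, Corollary~\ref{cor:poly}, and Proposition~\ref{prop:sharp}. We use two classical bounds for a rank-$k$ lattice $\Lambda$ with dual $\Lambda^*$: Minkowski's $\lambda_1(\Lambda)\le\sqrt k(\det\Lambda)^{1/k}$, and Banaszczyk's \cite{ban}
\begin{equation}\label{eq:ban}
\lambda_k(\Lambda)\,\lambda_1(\Lambda^*)\le k.
\end{equation}

\subsection{Random Subspaces Avoid Separated Sets}

\begin{lemma}\label{lem:avoid}
Let $\mathcal X\subset\R$ contain zero, with distinct points at least $s$ apart. Let $\mathcal W\subset\R^k$ be a uniformly random subspace of dimension $\ell$, where $1\le\ell<k$. If $T,\eta>0$ satisfy
\[
T^{\ell/k}\eta^{1-\ell/k}\le s/18,
\]
then, with probability at least $1-2^{-k}$, no nonzero $\bm x\in\mathcal X^k$ has $\|\bm x\|\le T$ and $\dist(\bm x,\mathcal W)\le\eta$.
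\end{lemma}

\begin{proof}
Let $B_k$ be the unit ball of $\R^k$. For fixed $\bm x\ne\bm0$, the ratio $\dist(\bm x,\mathcal W)/\|\bm x\|$ has the law of $\|\bm u_2\|/\|\bm u\|$, where $\bm u=(\bm u_1,\bm u_2)\in\R^\ell\times\R^{k-\ell}$ is uniform in $B_k$. If this ratio is at most $y$, then $\bm u\in B_\ell\times yB_{k-\ell}$. Since $B_\ell\times B_{k-\ell}\subset\sqrt2B_k$, comparing volumes gives
\[
\Prob\bigl(\dist(\bm x,\mathcal W)\le\eta\bigr)\le2^{k/2}(\eta/\|\bm x\|)^{k-\ell}.
\]
A shell $\rho/2<\|\bm x\|\le\rho$ meets $\mathcal X^k$ only if $\rho\ge s$, and then in at most $(3\rho/s)^k$ points. Its contribution to the union bound is at most
\[
(3\sqrt2)^k\,2^{k-\ell}(\rho/s)^\ell(\eta/s)^{k-\ell}.
\]
Sum over $\rho=2^{-j}T$, $j\ge0$, using $\sum_j2^{-j\ell}\le2^\ell$. The total is at most $(6\sqrt2/18)^k\le2^{-k}$.
\end{proof}

\subsection{Proofs of the Recovery and Failure Results}

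\begin{proof}[Proof of Theorem~\ref{thm:int}]
Assume $\|\bL\|_{\op}\le M$, and put
\[
P:=QM,\quad R_0:=54nP^{r/n},\quad R_1:=\frac{P^{1-r/m}}{54M}.
\]
Since $54^2<3000$, condition \eqref{eq:cond} gives $\alpha R_0\le R_1$.

\emph{Short vectors are planted.}
Take a vector of $\Lambda$ of length at most $R_1$, and let $\bm w:=\bm z-\bS\bm c\in\Z^m$. Then
\[
\|\bL\bm c-\bm w\|\le\|\tY\bm c-\bm z\|+\|\bE\bm c\|\le2R_1/Q.
\]
With $T:=3MR_1$, it follows that $\|\bm w\|\le T$ and $\dist(\bm w,\cU)\le T/P$. We have $T^{r/m}(T/P)^{1-r/m}=1/18$. Lemma~\ref{lem:avoid} with $\mathcal X=\Z$ therefore forces $\bm w=\bm0$, outside an event of probability $2^{-m}$ that depends only on $\cU$.

\emph{There are $n$ independent short vectors.}
Let $\bPi$ project onto $\cV$, and set $\bm D:=\bI-\bPi+P\bPi$. The planted vector with coefficient $\bm c$ is $(\bm c,Q(\bL+\bE)\bm c)$. Its length is at most
\[
2\|\bm c\|+P\|\bPi\bm c\|\le3\|\bm D\bm c\|.
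\]
The dual of $\bm D\Z^n$ is $\bm D^{-1}\Z^n$. If $\bm u\in\Z^n$ and $\|\bm D^{-1}\bm u\|\le\eta$, then $\|\bm u\|\le P\eta$ and $\dist(\bm u,\cV)\le\eta$. For $\eta:=P^{-r/n}/18$, Lemma~\ref{lem:avoid} forces $\bm u=\bm0$, outside an event of probability $2^{-n}$ that depends only on $\cV$. By \eqref{eq:ban}, $\lambda_n(\bm D\Z^n)\le n/\eta$. Hence $\lambda_n(\Lambda)\le3n/\eta=R_0$.

\emph{Conclusion.}
The first $n$ vectors of an $\alpha$-reduced basis have length at most $\alpha R_0\le R_1$, so $\bm z_i=\bS\bm c_i$ for $i\le n$. A planted vector is a linear function of its coefficient $\bm c$. Thus $\bm c_1,\ldots,\bm c_n$ are linearly independent, and \eqref{eq:output} equals $\bS$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:poly}]
Subtract $a$ from each entry and divide by $\delta$. The noise is now integral, and the signal has operator norm at most $M:=n$ w.h.p. Since $\kappa\to1-(1+\beta)\gamma>0$, we can satisfy \eqref{eq:cond} with an integer $Q=2^{O(n)}$ for $\alpha=2^{(m+n)/2}$, and with $Q=n^{O(1)}$ for $\alpha=\sqrt{m+n}$. Keeping $\log_2(2nQ)+O(1)$ fractional bits adds at most $1/(2Q)$ to $\|\bE\|_{\op}$. As $p_{\sS}<\infty$, all integer parts have $O(\log n)$ bits w.h.p.
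\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The condition $\kappa<0$ means $r/n>m/(m+n)$, so \eqref{eq:fail} holds for large $Q$. Since $\det\Lambda=Q^m$, Minkowski's bound gives
\[
\|\bm b_1\|\le R:=\alpha\sqrt{m+n}\,Q^{m/(m+n)}.
\]
If the decoder returns $\bS$, then $\bm b_1$ is planted and $\bm c_1\ne\bm0$. Thus $\|\bm c_1\|\le R$ and $\|\bL\bm c_1\|\le2R/Q$. When $\sigma_r(\bL)\ge\mu$, this gives $\dist(\bm c_1,\cV^\perp)\le2R/(Q\mu)$. By \eqref{eq:fail}, Lemma~\ref{lem:avoid} applies to $\cV^\perp$ and excludes such a vector with probability at least $1-2^{-n}$.
\end{proof}

\section{Extension to Finite Alphabets}\label{app:alph}

We prove Theorem~\ref{thm:alph} by replacing $\Z$ with a subgroup of $\R$ that is nearly closed under multiplication by the alphabet. The use of monomials for this purpose comes from real interference alignment \cite{motahari}. Constants $c,C>0$ may depend on $\bm\theta$ and $\epsilon$, but not on $n$ or $Q$.

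\subsection{Choice of the Coefficient Group}

\begin{lemma}\label{lem:module}
Let $\bm\theta$ have algebraic coordinates, or lie outside a certain null set. For each $\epsilon\in(0,1)$ there are $\bom\in\R^d$ with $\omega_1=1$ and $\bom'\in\R^{d'}$ with $d'\le(1+\epsilon)d$ such that:
\begin{enumerate}
\item[(i)] each letter $\theta$ has an integer matrix $\bm N_\theta$ with $\langle\bom',\bm N_\theta\bm a\rangle=\theta\langle\bom,\bm a\rangle$ for all $\bm a\in\Z^d$;
\item[(ii)] $|\langle\bom',\bm a\rangle|\ge c\|\bm a\|^{-(d'-1+\epsilon)}$ for all nonzero $\bm a\in\Z^{d'}$;
\item[(iii)] if $0<\eta\le1$ and a nonzero $\bm a\in\Z^d$ is within $\eta$ of the line $\R\bom$, then $\|\bm a\|\ge c\eta^{-(d-1-\epsilon)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call $\bom\in\R^d$ \emph{extremal} if, for every $\epsilon'>0$, the quantity $|\langle\bom,\bm a\rangle|\,\|\bm a\|^{d-1+\epsilon'}$ is bounded away from zero on $\Z^d\setminus\{\bm0\}$. For $d\ge2$, Khintchine's transference principle \cite[Ch.~V]{cassels} says that the same is then true of $\dist(\bm a,\R\bom)\|\bm a\|^{1/(d-1)+\epsilon'}$. This gives (iii), which is trivial for $d=1$. It remains to find extremal $\bom,\bom'$ satisfying (i).

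In the algebraic case, let $\bom$ be an integral basis of $\mathbb Q(\bm\theta)$ with $\omega_1=1$. Put $\bom':=\bom/q$, where $q\in\mathbb N$ makes every $q\theta_k$ an algebraic integer. Then (i) holds with $d'=d$. For $\bm a\ne\bm0$, the field norm of $\langle\bom,\bm a\rangle$ is a nonzero integer, and each of its other $d-1$ conjugates is $O(\|\bm a\|)$. Both vectors are therefore extremal.

In the generic case, let $\bom$ list the monomials in $\bm\theta$ with all exponents below $h$, and let $\bom'$ list those with all exponents at most $h$. Then (i) holds, and $d'/d=(1+1/h)^K\le1+\epsilon$ for large $h$. Kleinbock and Margulis \cite{km} proved that if $1,f_2,\ldots,f_d$ are linearly independent real-analytic functions on a connected open set, then $(1,f_2,\ldots,f_d)$ is extremal at almost every point. Apply this for each $h$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:alph}}

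\begin{proof}
Since $\beta\gamma<1-\gamma$ and $(d'+\epsilon)/(d-\epsilon)\le(1+2\epsilon)/(1-\epsilon)$, we can fix $\epsilon$ so that
\begin{equation}\label{eq:gap}
\frac{\beta\gamma}{d-\epsilon}<\frac{1-\gamma}{d'+\epsilon}.
\end{equation}
For $\bm c\in(\Z^d)^n$ and $\bm z\in(\Z^{d'})^m$, define $\bar c_j:=\langle\bom,\bm c_j\rangle$ and $\bar z_i:=\langle\bom',\bm z_i\rangle$. Let $\bS^\sharp$ be the integer matrix with blocks $\bm N_{S_{ij}}$. Then $\|\bS^\sharp\|_{\op}\le Cn$, and (i) gives $\overline{\bS^\sharp\bm c}=\bS\bar{\bm c}$.

Let $\bm H$ be a rational matrix within $1/Q$, in operator norm, of the linear map $(\bm c,\bm z)\mapsto\bY\bar{\bm c}-\bar{\bm z}$. Run LLL on the lattice of vectors $(\bm c,\bm z,Q\bm H(\bm c,\bm z))$, which has rank $O(n)$. Call a vector planted if $\bm z=\bS^\sharp\bm c$. We may assume $\|\bL\|_{\op}\le n$.

\emph{Short vectors are planted.}
For a vector of length at most $R$, let $\bm w:=\bm z-\bS^\sharp\bm c$. Then $\|\bm w\|$ and $\|\bar{\bm w}\|$ are at most $T:=CnR$, and
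\[
\dist(\bar{\bm w},\cU)\le\|\bY\bar{\bm c}-\bar{\bm z}\|\le2R/Q\le T/Q.
\]
The coordinates of $\bar{\bm w}$ lie in $\{\langle\bom',\bm a\rangle:\bm a\in\Z^{d'},\|\bm a\|\le T\}$. By (ii), this set has separation $cT^{-(d'-1+\epsilon)}$, and $\bar{\bm w}=\bm0$ only if $\bm w=\bm0$. Lemma~\ref{lem:avoid} applies when $T^{d'+\epsilon}\le cQ^{1-r/m}$. Thus, w.h.p., every vector of length at most
\[
R_1:=cn^{-1}Q^{(1-r/m)/(d'+\epsilon)}
\]
is planted.

\emph{There are $dn$ independent short vectors.}
Let $\bPi$ project onto $\{\bm x\otimes\bom:\bm x\in\cV\}$, and set $\bm D:=\bI-\bPi+Q\bPi$. A planted vector has length at most $Cn\|\bm c\|+Q\|\bL\bar{\bm c}\|\le Cn\|\bm D\bm c\|$.

Suppose that $\bm u\in(\Z^d)^n$ has $\|\bm D^{-1}\bm u\|\le\eta\le1/4$. Then $\|\bar{\bm u}\|\le CQ\eta$ and $\dist(\bar{\bm u},\cV)\le C\eta$. Moreover, the coordinates of $\bar{\bm u}$ lie in
\[
\mathcal X:=\{\langle\bom,\bm a\rangle:\bm a\in\Z^d,\ \dist(\bm a,\R\bom)\le\eta\}.
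\]
A nonzero $\bm a\in\Z^d$ within $2\eta$ of $\R\bom$ has $|\langle\bom,\bm a\rangle|\ge\|\bm a\|/2$. Hence $\bar{\bm u}=\bm0$ only if $\bm u=\bm0$, and by (iii) the set $\mathcal X$ has separation $c\eta^{-(d-1-\epsilon)}$. Lemma~\ref{lem:avoid} now gives $\bm u=\bm0$ w.h.p.\ when $\eta^{d-\epsilon}=cQ^{-r/n}$. By \eqref{eq:ban}, there are $dn$ independent planted vectors of length at most
\[
R_0:=Cn^2Q^{(r/n)/(d-\epsilon)}.
\]

\emph{Conclusion.}
By \eqref{eq:gap}, $R_1/R_0$ exceeds the LLL factor $2^{O(n)}$ when $Q=2^{C'n}$ with $C'$ large enough. The first $dn$ reduced vectors are then planted and determine $\bS^\sharp$ as in \eqref{eq:output}. Each block of $\bS^\sharp$ identifies a letter, by (i). Forming $\bm H$ takes $O(n)$ bits of each input.
\end{proof}

\section{Properties of the Scalar Priors}\label{app:scalar}

For $\mathsf S\sim P_\delta$ and $y\in\R$, we have
\begin{equation}\label{eq:dg}
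\E e^{y\mathsf S}\le e^{y^2/2},\qquad \E e^{\mathrm iy\mathsf S}\ge e^{-y^2/2}.
\end{equation}
For the first bound, $\E e^{y\mathsf S}=e^{y^2/2}\vartheta(y)/\vartheta(0)$ with $\vartheta(y):=\sum_ke^{-(\delta k-y)^2/2}$. This periodic function has positive Fourier coefficients, so it is largest at zero. For the second, Poisson summation gives $\E e^{\mathrm iy\mathsf S}=\sum_ke^{-(y-\Omega k)^2/2}/\sum_ke^{-\Omega^2k^2/2}$, and we pair $k$ with $-k$. In particular, $p_{\sS}\le1$.

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
Let $\mathsf Z$ be standard Gaussian. For the binary law and $s=1/\tau$, a Gaussian change of measure and $\cosh y\le e^{y^2/2}$ give
\begin{align*}
a_{\sS}(\tau)&=s\,\E\cosh^{-2}(s+\sqrt s\,\mathsf Z)\\
&=se^{-s/2}\,\E\frac1{\cosh(\sqrt s\,\mathsf Z)}\ge\frac{se^{-s/2}}{\sqrt{1+s}}.
\end{align*}
At $s=3/2$ the right side exceeds $0.448>4/9$.

For $P_\delta$, fix $\epsilon>0$ and take $\tau:=(1+\epsilon)x_\delta$. Completing the square and applying Poisson summation, the density $p$ of $\mathsf S+\sqrt\tau\,\mathsf Z$ satisfies
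\[
p(y)\propto e^{-y^2/(2+2\tau)}\Bigl[1+2\sum_{k\ge1}q^{k^2}\cos\frac{\Omega ky}{1+\tau}\Bigr],
\]
where $q=e^{-\Omega^2\tau/(2+2\tau)}=\delta^{(1+\epsilon)/(1+\tau)}$. The logarithmic derivative of the bracket is $O(\Omega q)=o(1)$, uniformly in $y$. Since $p_{\sS}\le1$, the Fisher information $J$ of $p$ is at most $1+o(1)$. Brown's identity $1-a_{\sS}(\tau)=\tau J$ finishes the proof, as $\epsilon$ is arbitrary.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sep}]
In case 1, $d_{\sL}=1-(1-\gamma)^2\ge5/9$, so \eqref{eq:stall} holds. In case 2, $\Delta_{\sS}\to1$ as $\delta\downarrow0$. Thus \eqref{eq:stall} holds for small $\delta$, and $\zeta_{\mathsf c}\to\infty$ by \eqref{eq:zc}. In case 3, $d_{\sL}/x_\delta\to(1+\beta)t>1$, which again gives \eqref{eq:stall}.
\end{proof}

\section{Analysis of the Row--Column Decoder}\label{app:stable}

This appendix proves Theorem~\ref{thm:stable}. For a strong signal, truncating the SVD leaves an error of variance about $\gamma$ per entry inside the column space, and about $\beta\gamma$ outside it. The SE faces their sum. Searching over the column space removes the first part, so only the second competes with the spacing $\delta$.

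Throughout, $C$ and the constants in $O(\cdot)$ depend only on $\beta$ and $t$. We take $\delta$ small and then $n$ large. Write $\epsilon_\delta:=\delta\log(1/\delta)$ and $\nu:=(1-\beta t)/2>0$. Note that $\gamma$ has order $\delta\epsilon_\delta$, so $\Omega r\le C\epsilon_\delta m$.

\subsection{Typical Events}

The signal is a multiple of $\bm A\bm B^\top$, where $\bm A\in\R^{m\times r}$ and $\bm B\in\R^{n\times r}$ have independent Gaussian entries of variances $1/m$ and $1/n$. Let $\bm s_j$ and $\bm\xi_j$ be the $j$th columns of $\bS$ and $\bS\bPi_{\cV}$. Both are independent of $\bm A$.

\begin{lemma}\label{lem:events}
The following hold w.h.p., for all $j$.
\begin{enumerate}
\item[(a)] The singular values of $\bm A$ lie in $[1/2,2]$. Also $\|\bS\|_{\op}\le C\sqrt n$, $\|\bPi_{\cU}\bm s_j\|\le2\sqrt r$, and $\|\bPi_{\cU}\bm\xi_j\|\le C\gamma\sqrt m$.
\item[(b)] For any fixed $\phi\in(0,1)$, all $\bm u\in\cU$ and all sets $I$ of at most $\phi m$ coordinates satisfy $\|\bm u_I\|\le\chi(\phi)\|\bm u\|$, where $\chi(\phi):=C\sqrt{\gamma+\phi\log(e/\phi)}$.
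\item[(c)] Put $\lambda(\bm\xi):=m^{-1}\sum_i\cos\Omega\xi_i$. For $\bm\xi\in\{\bm0,\bm\xi_1,\ldots,\bm\xi_n\}$ and all $\|\bm a\|\le14\sqrt r$,
\[
\Bigl|\frac{\Psi(\bm A\bm a-\bm\xi)}m-1+\lambda(\bm\xi)e^{-\Omega^2\|\bm a\|^2/(2m)}\Bigr|\le C\epsilon_\delta.
\]
\item[(d)] $\lambda(\bm\xi_j)\ge\delta^{\beta t}/2$.
\end{enumerate}
The assertions not involving $\bm\xi_j$ also hold for the transposed model.
\end{lemma}

\begin{proof}
We use standard concentration bounds \cite{vershynin}. By \eqref{eq:dg}, the entries of $\bS$ are sub-Gaussian uniformly in $\delta$. Hence $\|\bS\|_{\op}\le C\sqrt n$ and $\|\bm s_j\|^2\le2m$. A vector $\bm v$ independent of $\cU$ has $\|\bPi_{\cU}\bm v\|^2\le2(r/m)\|\bm v\|^2$, except with exponentially small probability. Similarly, $(\bPi_{\cV})_{jj}\to\beta\gamma$ uniformly in $j$, so $\|\bm\xi_j\|\le C\sqrt{\gamma n}$. With the bounds on the extreme singular values of a Gaussian matrix, this gives (a).

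For (b), $\sqrt m\|\bm A_I\|_{\op}\le\sqrt r+\sqrt{|I|}+y$ with probability at least $1-e^{-y^2/2}$. Take $y=2\sqrt{\phi m\log(e/\phi)}$ and a union bound over at most $(e/\phi)^{\phi m}$ sets.

For (c), condition on $\bm\xi$. The expression inside the absolute value is $m^{-1}$ times the centered process $\Psi(\bm A\bm a-\bm\xi)-\E\Psi(\bm A\bm a-\bm\xi)$. Put $\rho=14\sqrt r$. Symmetrization and the contraction inequality bound the expected supremum of its absolute value by $4\Omega\rho\sqrt r$. This supremum is an $\Omega\rho$-Lipschitz function of the standard Gaussian matrix $\sqrt m\bm A$. It is therefore at most $C\Omega r$ with probability at least $1-e^{-r}$. Take a union bound over $\bm\xi$.

For (d), condition on $\cV$. The coordinates of $\bm\xi_j$ are i.i.d., and \eqref{eq:dg} gives
\[
\E\cos\Omega\xi_{ij}\ge\prod_ke^{-\Omega^2(\bPi_{\cV})_{kj}^2/2}=e^{-\Omega^2(\bPi_{\cV})_{jj}/2}\to\delta^{\beta t}.
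\]
Now apply Hoeffding's inequality.
\end{proof}

The rest of the proof is deterministic on these events, so it holds for all allowed $\bE$ at once.

\subsection{Subspace Estimates}

Let $\bm W:=\bS+\bE$, $\bPi_0:=\bm U_0\bm U_0^\top$, and $\bm\Gamma_0:=\bm V_0\bm V_0^\top$. Since $\sigma_{r+1}(\tY)\le\|\bm W\|_{\op}$,
\begin{equation}\label{eq:wedin}
\|(\bI-\bPi_0)\bL\|_{\op}\le2\|\bm W\|_{\op}\le C\sqrt n,
\end{equation}
and likewise on the right. Also $\sigma_r(\bL)\ge\sqrt{p_{\sL}n}/4$. For $\zeta$ small enough, $\cU$ and $\cV$ are therefore admissible, and every admissible $\cU'$ satisfies $\|\bPi'-\bPi_{\cU}\|_{\op}\le2\delta^3$.

For a column pass, let $\bm x_j^*$ and $\bm e_j$ be the columns of $\bPi'\bL$ and $(\bI-\bPi')\bL$. Define the subspace error and the fitting error by
\[
\mathcal E:=\|(\bI-\bPi')\bL\|_{\sF},\qquad \mathcal F:=\|\bm X-\bPi'\bL\|_{\sF}.
\]
By (a), $\|\bm x_j^*-\bPi'\ty_j\|\le2\sqrt r+C\delta^3\sqrt n\le3\sqrt r$, so $\bm x_j^*\in\mathcal B_j$. Rounding its coordinates toward the center gives a grid point $\bm x_j^\circ\in\mathcal B_j$ within $\sigma\sqrt r$ of it.

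In Step~3, the matrix $\bm V_1-\bm V_0\bm G^\top$ spans the orthogonal complement of $\col(\bm V_0+\bm V_1\bm G)$ and has singular values in $[1,2]$. The true row space gives an objective value of at most $2\mathcal F$. Hence $\|\bm X(\bI-\bPi_{\cV'})\|_{\sF}\le2\mathcal F+1$, and the same norm with $\bPi'\bL$ in place of $\bm X$ is at most $3\mathcal F+1$. Since $\|\bPi'\bm u\|\ge\|\bm u\|/2$ on $\cU$, the next pass starts with subspace error
\begin{equation}\label{eq:refit}
\mathcal E^+:=\|\bL(\bI-\bPi_{\cV'})\|_{\sF}\le6\mathcal F+2.
\end{equation}

\subsection{The First Pass}

\begin{lemma}\label{lem:first}
The first pass gives $(\mathcal E^+)^2\le\delta^{2+\nu}mn$.
\end{lemma}

\begin{proof}
The SVD gives $(\bI-\bPi_0)\tY\bm\Gamma_0=\bm0$, that is,
\[
(\bI-\bPi_0)\bL\bm\Gamma_0=-(\bI-\bPi_0)\bm W\bm\Gamma_0.
\]
Replace $\bm\Gamma_0$ by $\bPi_{\cV}$ on both sides, using \eqref{eq:wedin} on the left. On the right, also replace $\bPi_0$ by $\bPi_{\cU}$ and $\bm W$ by $\bS$. Each change costs $O(\delta^3\sqrt n)$ in operator norm, so
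\[
\bm e_j=-(\bI-\bPi_{\cU})\bm\xi_j+O(\delta^3\sqrt n).
\]
For $\bm x\in\mathcal B_j$, define $\bm a$ by $\bm A\bm a=\bPi_{\cU}(\bm x_j^*-\bm x+\bm\xi_j)$. Then $\|\bm a\|\le14\sqrt r$ by (a), and
\[
\ty_j-\bm x=\bm s_j+\bm A\bm a-\bm\xi_j+O(\delta^3\sqrt n).
\]
The score $\Psi$ is $\delta\Z^m$-periodic and $\Omega\sqrt m$-Lipschitz. Thus (c) yields
\[
\frac{\Psi(\ty_j-\bm x)}m=1-\lambda(\bm\xi_j)e^{-\Omega^2\|\bm a\|^2/(2m)}+O(\epsilon_\delta).
\]
At $\bm x=\bm x_j^\circ$ we have $\|\bm a\|\le C\gamma\sqrt m$, so the exponential is at least $1-\delta$. Comparing the minimizer $\bm x_j$ with this point and using (d), its coefficient $\bm a$ satisfies
\[
1-e^{-\Omega^2\|\bm a\|^2/(2m)}\le C\epsilon_\delta\delta^{-\beta t}=C\delta^{2\nu}\log(1/\delta).
\]
Hence $\|\bm a\|^2\le C\delta^{2+2\nu}\log(1/\delta)\,m$. By (a), $\|\bm x_j-\bm x_j^*\|\le C(\|\bm a\|+\gamma\sqrt m)$. Summing over $j$ gives $\mathcal F^2\le C\delta^{2+2\nu}\log(1/\delta)\,mn$, and \eqref{eq:refit} completes the proof.
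\end{proof}

\subsection{Contraction of the Later Passes}

\begin{lemma}\label{lem:contract}
If a later pass starts with $\mathcal E^2\le\delta^{2+\nu}mn$, then $\mathcal F\le\mathcal E/12+C\sigma\sqrt{mn}$.
\end{lemma}

\begin{proof}
We treat a column pass; a row pass is its transpose. Fix a small constant $\phi$, chosen below before $\delta$. Call column $j$ \emph{good} if $\|\bm e_j\|^2\le\phi\delta^2m$, and put $h_j:=\|\bm e_j\|+\sigma\sqrt n$.

\emph{Good columns.}
Let $\bm x_j$ be the output of Step~1, and set $\bm u:=\bm x_j^*-\bm x_j\in\cU'$ and $\bm d:=\hat{\bm s}_j-\bm s_j\in\delta\Z^m$. We use
\[
8\dist(\bm v,\delta\Z^m)^2\le\delta^2\Psi(\bm v)\le2\pi^2\dist(\bm v,\delta\Z^m)^2.
\]
Comparison with $\bm x_j^\circ$ gives $\|\ty_j-\bm x_j-\hat{\bm s}_j\|\le Ch_j$, and therefore
\begin{equation}\label{eq:ud}
\|\bm u-\bm d\|\le Ch_j.
\end{equation}
As $\|\bm u-\bPi_{\cU}\bm u\|\le12\delta^3\sqrt r$, it follows that $\Psi(\bPi_{\cU}\bm u)\le C\phi m$. Apply (c) with $\bm\xi=\bm0$. For small $\phi$ and $\epsilon_\delta\le\phi$, it gives $\|\bm u\|^2\le C\phi\delta^2m$. By \eqref{eq:ud}, $\bm d$ obeys a bound of the same form, so it has at most $C\phi m$ nonzero coordinates.

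Now (b) and $\|\bPi'-\bPi_{\cU}\|_{\op}\le2\delta^3$ give $\|\bPi'\bm d\|\le2\chi(C\phi)\|\bm d\|$. Also, $\|(\bI-\bPi')\bm d\|\le Ch_j$ by \eqref{eq:ud}. When $\chi(C\phi)\le1/4$, these imply $\|\bPi'\bm d\|\le C\chi(C\phi)h_j$. With $\bE_j$ the $j$th column of $\bE$,
\[
\bPi'(\ty_j-\hat{\bm s}_j)-\bm x_j^*=\bPi'(\bE_j-\bm d).
\]
Projection onto $\mathcal B_j$ does not increase the distance to $\bm x_j^*$. The error of the column after Step~2 is thus at most $\sigma\sqrt n+C\chi(C\phi)h_j$.

\emph{Other columns.}
Let $J$ be the set of columns that are not good. The hypothesis gives $|J|\le\delta^\nu n/\phi$. The rows of $(\bI-\bPi')\bL$ lie in $\cV$, so the transpose of (b) yields
\[
|J|\,\phi\delta^2m\le\sum_{j\in J}\|\bm e_j\|^2\le\chi(\delta^\nu/\phi)^2\,\mathcal E^2.
\]
Each such column has error at most $6\sqrt r$, the diameter of $\mathcal B_j$. Together they contribute at most
\[
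36r|J|\le C\phi^{-1}\log(1/\delta)\,\chi(\delta^\nu/\phi)^2\,\mathcal E^2
\]
to $\mathcal F^2$. For fixed $\phi$, the coefficient of $\mathcal E^2$ tends to zero with $\delta$.

Combining the two cases,
\[
\mathcal F\le\bigl(C\chi(C\phi)+o_\delta(1)\bigr)\mathcal E+C\sigma\sqrt{mn}.
\]
Choose $\phi$, and then $\delta$, so that the coefficient is at most $1/12$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Lemma~\ref{lem:first} supplies the hypothesis of Lemma~\ref{lem:contract}. That lemma and \eqref{eq:refit} give $\mathcal E^+\le\mathcal E/2+C\sigma\sqrt{mn}$, which preserves the hypothesis because $\sigma\le\delta^3$. After $\lceil\log_2(1/\sigma)\rceil$ such passes, $\mathcal E\le C\sigma\sqrt{mn}$. The last pass then gives $\|\hat\bL-\bL\|_{\sF}\le\mathcal E+\mathcal F\le C\sigma\sqrt{mn}$.
\end{proof}

\end{document}
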